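# The Burer–Monteiro–Zhang Reduction of Semidefinite Programs: A Short Proof of the Transformation and Its Derivative Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang transformed the problem of minimizing $g(Z,y)$ subject to $Z+H(y)\succeq 0$, where the symmetric matrix $Z$ has a fixed pattern containing the diagonal, into a nonlinear program over an orthant $\Re^n_{++}\times\Re^N$. We derive their transformation and derivative formulas from the fact that one quadratic map is a diffeomorphism. The orthant is in bijection with the strictly feasible set, the bijection is as smooth as $H$, and the optimal values agree when $g$ is continuous. A single exact identity gives the gradient of the new objective when $g$ and $H$ are differentiable, and its Hessian when they are twice differentiable. The proof is self-contained and uses one induction.

**Keywords:** semidefinite program, nonlinear programming, Cholesky factorization, Lagrange multiplier.

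**AMS subject classification:** 90C22, 90C30, 15A23.

## 1 Introduction

The subject of this paper is a change of variables for linear and nonlinear semidefinite programs (SDPs). Second-order methods become expensive on large SDPs, which makes it attractive to replace the matrix inequality by constraints that gradient methods handle easily. Burer, Monteiro and Zhang [1] did so for a class of problems that includes the dual of the MAXCUT relaxation. They write the slack matrix as $LL^T$ and keep only some entries of the triangular factor $L$ as variables.

Their main result says that these entries parametrize the strictly feasible set and that the optimal value is preserved [1, Lemma 3.5, Proposition 3.6, Theorem 3.7]. It comes with formulas for the gradient and Hessian of the new objective [1, Theorems 4.3, 4.5, 4.6]. The proofs use three recursions: one for the eliminated entries of $L$, one to invert a linearized operator, and one for a multiplier matrix $X$. Four further lemmas compute the first and second derivatives of the eliminated variables and substitute them in the chain rule.

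The transformation was developed further in [2, 3]. As we recall those papers, they obtain the gradient more directly, by constructing $X$ recursively and pairing it with the differentiated constraint. We have not compared their texts line by line, and we claim no priority for that pairing, which is the classical adjoint method [4]. Adjoint differentiation of the Cholesky factorization is treated by Smith [5] and Murray [6]. The completion of a Cholesky factor from its free entries also appears in statistics, in the work of Roverato [7] and of Atay-Kayis and Massam [8]. The curvature term in our Hessian formula is familiar from squared-variable formulations; see Ding and Wright [9].

Our simplification is to treat the value of $H$ as an independent variable. The transformation then becomes the inverse of the quadratic map

$$(L,Z)\ \longmapsto\ (\text{free entries of }L,\ \ LL^T-Z).$$

We invert this map by the elimination of [1], written in block form so that it also proves the Cholesky theorem. After that, no further recursion is needed. The multiplier exists and is unique because the derivative of a diffeomorphism is invertible. Since the map is quadratic, the multiplier gives an exact expansion of the objective, from which both derivatives are read off. No second derivative of an eliminated variable is ever computed.

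Section 2 describes the problem class. Section 3 proves the reduction, and Section 4 the derivative formulas. Section 5 deduces the sparse formulas, whose proofs were omitted in [1]. Section 6 contains closing remarks.

### 1.1 Preliminary notation

Let $\mathcal K=\{(i,j):1\le j\le i\le n\}$, and let $\mathcal D\subseteq\mathcal K$ be the set of diagonal positions. For $\mathcal A\subseteq\mathcal K$, we write $\mathcal L^{\mathcal A}$ for the lower triangular matrices supported on $\mathcal A$, and $\mathcal S^{\mathcal A}$ for the symmetric matrices whose lower triangle is supported on $\mathcal A$. Put $\mathcal L^n=\mathcal L^{\mathcal K}$ and $\mathcal S^n=\mathcal S^{\mathcal K}$. The subscript $++$ on a space of triangular matrices selects those with positive diagonal.

Gradients and adjoints refer to the inner product $A\bullet B=\operatorname{tr}(A^TB)$. The orthogonal projections onto $\mathcal L^{\mathcal A}$ and $\mathcal S^{\mathcal A}$ are $\pi^l_{\mathcal A}$ and $\pi_{\mathcal A}$. For symmetric $X$ we have

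$$X\bullet(\Delta L^T+L\Delta^T)=2(XL)\bullet\Delta. \tag{1}$$

## 2 The Problem Class and an Example

Fix $\mathcal I$ with $\mathcal D\subseteq\mathcal I\subseteq\mathcal K$, and put $\mathcal J=\mathcal K\setminus\mathcal I$. Let $m\ge0$, and let $g:\mathcal S^{\mathcal I}\times\Re^m\to\Re$ and $H:\Re^m\to\mathcal S^n$ be given. The problem is to minimize $g$ over

$$\mathcal F_{sdp}=\{(Z,y)\in\mathcal S^{\mathcal I}\times\Re^m: Z+H(y)\succeq0\}.$$

The strictly feasible set, on which $Z+H(y)\succ0$, is denoted by $\mathcal F^\circ_{sdp}$. The feasible set of the new problem will be

$$\mathcal F_{nlp}=\mathcal L^{\mathcal I}_{++}\times\Re^m\ \cong\ \Re^n_{++}\times\Re^N,\qquad N=|\mathcal I\setminus\mathcal D|+m.$$

**Example 2.1** (*Linear SDPs*). Take $g(Z,y)=G\bullet Z+b^Ty$ and $H(y)=\sum_k y_kA_k-C$, with $G\in\mathcal S^{\mathcal I}$, $b\in\Re^m$ and $A_k,C\in\mathcal S^n$. The choice $\mathcal I=\mathcal D$, $G=I$, $m=0$ gives the dual of the MAXCUT relaxation.

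## 3 Reduction to Nonlinear Programming

### 3.1 A quadratic diffeomorphism

Define

$$Q:\mathcal L^n_{++}\times\mathcal S^{\mathcal I}\to\mathcal L^{\mathcal I}_{++}\times\mathcal S^n,\qquad Q(L,Z)=\big(\pi^l_{\mathcal I}(L),\ LL^T-Z\big).$$

**Lemma 3.1**

*(a) The map $Q$ is a bijection with an analytic inverse.*

*(b) Every $B\succ0$ equals $LL^T$ for exactly one $L=\operatorname{chol}(B)\in\mathcal L^n_{++}$, and $\operatorname{chol}$ is analytic.*

**Proof.** We use induction on $n$, the case $n=0$ being void. With

$$L=\begin{bmatrix}a&0\\ v&L_1\end{bmatrix},\qquad Z=\begin{bmatrix}z&w^T\\ w&Z_1\end{bmatrix},\qquad B=\begin{bmatrix}\beta&c^T\\ c&B_1\end{bmatrix},$$

the equation $LL^T-Z=B$ reads

$$a^2-z=\beta,\qquad av-w=c,\qquad L_1L_1^T-Z_1=B_1-vv^T.$$

(a) Suppose that $B$ and $\pi^l_{\mathcal I}(L)$ are given. Then $a>0$ is known, and the first equation gives $z$. In each row $i\ge2$, either $(i,1)\in\mathcal I$ and $v_i$ is known, or $(i,1)\in\mathcal J$ and $w_i=0$. The second equation gives the other of the two. The third equation is the same problem in order $n-1$.

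(b) Set $Z=0$. Then $a=\sqrt\beta$ and $v=c/a$. The third equation is again the same problem in order $n-1$, because the Schur complement $B_1-cc^T/\beta$ is positive definite.

In both cases every step is forced and is analytic in the data. ∎

### 3.2 The nonlinear programming formulation

**Definition 3.2** *For $p=(V,y)\in\mathcal F_{nlp}$, let*

$$(L(p),Z(p))=Q^{-1}(V,H(y)),\qquad \Psi(p)=(Z(p),y),\qquad f=g\circ\Psi.$$

Thus $L(p)$ is the unique lower triangular matrix that agrees with $V$ on $\mathcal I$ and for which $L(p)L(p)^T$ agrees with $H(y)$ on $\mathcal J$. So $\Psi$ and $f$ are the functions of [1], where $V$ is called $L^{\mathcal I}$.

**Theorem 3.3**

*(a) The map $\Psi$ is a bijection from $\mathcal F_{nlp}$ onto $\mathcal F^\circ_{sdp}$, and*

$$\Psi^{-1}(Z,y)=\big(\pi^l_{\mathcal I}(\operatorname{chol}(Z+H(y))),\ y\big).$$

*(b) If $H$ is continuous, then $\mathcal F^\circ_{sdp}$ is the interior of $\mathcal F_{sdp}$ and $\Psi$ is a homeomorphism. If $H$ is $k$ times differentiable, $C^k$ or analytic, then so are $L(\cdot)$, $\Psi$ and $\Psi^{-1}$.*

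*(c) If $g$ is continuous, then $\inf_{\mathcal F_{nlp}}f=\inf_{\mathcal F_{sdp}}g$, whether or not the latter is attained.*

**Proof.** (a) The relation $\Psi(V,y)=(Z,y)$ says that some $L\in\mathcal L^n_{++}$ satisfies $LL^T=Z+H(y)$ and $\pi^l_{\mathcal I}(L)=V$. By Lemma 3.1(b), this holds exactly when $Z+H(y)\succ0$ and $V=\pi^l_{\mathcal I}(\operatorname{chol}(Z+H(y)))$.

(b) All three maps are compositions of $H$ with analytic maps. If $H$ is continuous, then $\mathcal F^\circ_{sdp}$ is open. Conversely, an interior point $(Z,y)$ of $\mathcal F_{sdp}$ is strictly feasible, because $(Z-\varepsilon I,y)$ is feasible for small $\varepsilon>0$.

(c) By (a), $\inf f=\inf_{\mathcal F^\circ_{sdp}}g$. Every feasible $(Z,y)$ is the limit of the strictly feasible points $(Z+\varepsilon I,y)$ as $\varepsilon\downarrow0$. ∎

## 4 The Derivative Formulas

Throughout this section we fix $p=(V,y)\in\mathcal F_{nlp}$ and write $L=L(p)$ and $Z=Z(p)$. We assume that $g$ is differentiable at $(Z,y)$ and that $H$ is differentiable at $y$. All their derivatives are taken at these points, and $G=\nabla_Zg\in\mathcal S^{\mathcal I}$. We state the results first and prove them in Section 4.4.

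### 4.1 First derivatives

**Theorem 4.1** *Exactly one $X\in\mathcal S^n$ satisfies*

$$\pi_{\mathcal I}(X)=G,\qquad \pi^l_{\mathcal J}(XL)=0. \tag{2}$$

*For this matrix,*

$$\nabla_Vf(p)=2\pi^l_{\mathcal I}(XL),\qquad \frac{\partial f}{\partial y_k}(p)=\frac{\partial g}{\partial y_k}-X\bullet\frac{\partial H}{\partial y_k}\quad(k=1,\dots,m). \tag{3}$$

### 4.2 Second derivatives

For a direction $q=(M,u)\in\mathcal L^{\mathcal I}\times\Re^m$, let $\dot L=L'(p)q$ and $\dot Z=Z'(p)q$. Differentiating $Q(L(p),Z(p))=(V,H(y))$ shows that

$$\pi^l_{\mathcal I}(\dot L)=M,\qquad \dot LL^T+L\dot L^T-\dot Z=H'u. \tag{4}$$

**Theorem 4.2** *If $g$ is twice differentiable at $(Z,y)$ and $H$ is twice differentiable at $y$, then for any two directions $q_1,q_2$,*

$$f''(p)[q_1,q_2]=g''\big[(\dot Z_1,u_1),(\dot Z_2,u_2)\big]+2(X\dot L_1)\bullet\dot L_2-X\bullet H''[u_1,u_2]. \tag{5}$$

### 4.3 The linear SDP

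**Corollary 4.3** *Let $g$ and $H$ be as in Example 2.1.*

*(a) If $X\succeq0$, then $f''(p)$ is positive semidefinite. Moreover, $f(p+q)\ge f(p)+f'(p)q$ whenever $p+q\in\mathcal F_{nlp}$.*

*(b) If $X\succ0$ and $u\mapsto\pi_{\mathcal J}(\sum_ku_kA_k)$ is injective, then $f''(p)$ is positive definite.*

This is [1, Theorem 4.8], with the global inequality in (a) added.

### 4.4 Proofs

The following lemma holds for any $L\in\mathcal L^n_{++}$ and $G\in\mathcal S^{\mathcal I}$.

**Lemma 4.4** *System (2) has a unique solution $X\in\mathcal S^n$. With $U=2\pi^l_{\mathcal I}(XL)$,*

$$G\bullet W=U\bullet\Delta-X\bullet(\Delta L^T+L\Delta^T-W)\qquad\text{for all }(\Delta,W)\in\mathcal L^n\times\mathcal S^{\mathcal I}. \tag{6}$$

**Proof.** Since $Q$ is a diffeomorphism, its derivative

$$Q'(\Delta,W)=\big(\pi^l_{\mathcal I}(\Delta),\ \Delta L^T+L\Delta^T-W\big)$$

is a linear isomorphism from $\mathcal L^n\times\mathcal S^{\mathcal I}$ onto $\mathcal L^{\mathcal I}\times\mathcal S^n$. Hence $G\bullet W$ is a linear functional of $Q'(\Delta,W)$ in exactly one way. In other words, exactly one pair $(U,X)\in\mathcal L^{\mathcal I}\times\mathcal S^n$ satisfies (6).

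By (1), the right side of (6) equals $(U-2XL)\bullet\Delta+X\bullet W$. So (6) is equivalent to (2) together with $U=2\pi^l_{\mathcal I}(XL)$. ∎

**Proof of Theorems 4.1 and 4.2.** Lemma 4.4 supplies $X$. Let $q=(M,u)$ satisfy $p+q\in\mathcal F_{nlp}$, and put

$$\Delta=L(p+q)-L,\qquad W=Z(p+q)-Z.$$

Subtracting $Q(L,Z)=(V,H(y))$ from $Q(L+\Delta,Z+W)=(V+M,H(y+u))$ gives

$$\pi^l_{\mathcal I}(\Delta)=M,\qquad \Delta L^T+L\Delta^T-W=H(y+u)-H(y)-\Delta\Delta^T.$$

Introduce the Taylor remainders

$$R_g=g(Z+W,y+u)-g(Z,y)-G\bullet W-(\nabla_yg)^Tu,\qquad R_H=H(y+u)-H(y)-H'u.$$

Substituting (6) for $G\bullet W$ in the definition of $R_g$, we obtain the exact expansion

$$f(p+q)-f(p)=\Big[U\bullet M+(\nabla_yg)^Tu-X\bullet H'u\Big]+\Big[R_g+X\bullet\Delta\Delta^T-X\bullet R_H\Big]. \tag{7}$$

Here $\Delta=\dot L+o(\|q\|)$ and $W=\dot Z+o(\|q\|)$. The first bracket is linear in $q$ and the second is $o(\|q\|)$, which proves (3).

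Under the hypotheses of Theorem 4.2, the composition $f$ is twice differentiable at $p$. The second bracket then equals

$$\tfrac12g''\big[(\dot Z,u),(\dot Z,u)\big]+X\bullet\dot L\dot L^T-\tfrac12X\bullet H''[u,u]+o(\|q\|^2).$$

Uniqueness of Taylor expansions gives (5) for $q_1=q_2$. Both sides of (5) are symmetric bilinear forms, so they agree everywhere. ∎

**Proof of Corollary 4.3.** Now $R_g=0$ and $R_H=0$. Equations (7) and (5) become

$$f(p+q)-f(p)-f'(p)q=X\bullet\Delta\Delta^T,\qquad f''(p)[q,q]=2X\bullet\dot L\dot L^T,$$

which proves (a). If $X\succ0$ and $f''(p)[q,q]=0$, then $\dot L=0$. By (4), $M=0$ and $\sum_ku_kA_k=-\dot Z\in\mathcal S^{\mathcal I}$. Injectivity then gives $u=0$. ∎

### 4.5 The formulas in operator notation

It remains to translate (3) and (5) into the notation of [1]. For $\mathcal A,\mathcal B\subseteq\mathcal K$, define

$$\Omega_{\mathcal{BA}}:\mathcal L^{\mathcal A}\to\mathcal S^{\mathcal B},\qquad \Omega_{\mathcal{BA}}(\Delta)=\pi_{\mathcal B}(\Delta L^T+L\Delta^T).$$

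By (1), its adjoint is $\Omega^a_{\mathcal{AB}}(Y)=2\pi^l_{\mathcal A}(YL)$. If $\Omega_{\mathcal{JJ}}(\Delta)=0$, then $(\Delta,\Delta L^T+L\Delta^T)$ lies in the kernel of $Q'$, so $\Delta=0$. Thus $\Omega_{\mathcal{JJ}}$, which acts between spaces of equal dimension, is invertible.

System (2) says that $X=G+Y$ with $Y\in\mathcal S^{\mathcal J}$ and $\Omega^a_{\mathcal{JI}}G+\Omega^a_{\mathcal{JJ}}Y=0$. Therefore

$$X=G-(\Omega^a_{\mathcal{JJ}})^{-1}\Omega^a_{\mathcal{JI}}G,\qquad \nabla_Vf(p)=\big[\Omega^a_{\mathcal{II}}-\Omega^a_{\mathcal{IJ}}(\Omega^a_{\mathcal{JJ}})^{-1}\Omega^a_{\mathcal{JI}}\big]G.$$

Together with (3), this is [1, Theorem 4.3, Corollary 4.4, Theorem 4.5].

Applying $\pi_{\mathcal J}$ to the second equation of (4) gives

$$\dot L=\Gamma(M)+\Theta(H'u),\qquad\text{where}\quad \Gamma(M)=M-\Omega_{\mathcal{JJ}}^{-1}\Omega_{\mathcal{JI}}M,\quad \Theta=\Omega_{\mathcal{JJ}}^{-1}\pi_{\mathcal J}.$$

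Let $E^{ij}$ be the matrix units, $e_k$ the unit vectors, and $H_k=\partial H/\partial y_k$. The coordinate directions $(E^{ij},0)$ and $(0,e_k)$ have $\dot L=\Gamma(E^{ij})$ and $\dot L=\Theta(H_k)$, respectively. For the three kinds of pairs of such directions, the middle term of (5) becomes

$$2\Gamma^*\big(\pi^l_{\mathcal K}[X\Gamma(E^{ij})]\big)\bullet E^{rs},\qquad 2\Theta^*\big(\pi^l_{\mathcal J}[X\Gamma(E^{ij})]\big)\bullet H_k,\qquad 2\Theta^*\big(\pi^l_{\mathcal J}[X\Theta(H_k)]\big)\bullet H_\ell.$$

The $H''$ term occurs only in the third case. Expanding the $g''$ term by bilinearity gives the three formulas of [1, Theorem 4.6].

## 5 The Sparse Case

The matrix $X$ may be dense even when $L$ is sparse. A sparse substitute for it comes from Lemma 4.4 with a larger index set. We keep the assumptions and notation of Section 4.

**Theorem 5.1** *Let $\widehat{\mathcal J}\subseteq\mathcal J$ be such that $L(\cdot)$ takes all its values in $\mathcal L^{\mathcal I\cup\widehat{\mathcal J}}$. Then exactly one $\widehat X\in\mathcal S^{\mathcal I\cup\widehat{\mathcal J}}$ satisfies*

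$$\pi_{\mathcal I}(\widehat X)=G,\qquad \pi^l_{\widehat{\mathcal J}}(\widehat XL)=0,$$

*and (3) holds with $\widehat X$ in place of $X$. Under the hypotheses of Theorem 4.2, so does (5).*

**Proof.** The conditions on $\widehat X$, including its support, are system (2) for the index set $\mathcal I'=\mathcal K\setminus\widehat{\mathcal J}$ and the same $G$. Lemma 4.4 for $\mathcal I'$ gives existence and uniqueness. It also gives (6) with $\widehat X$ and $\widehat U=2\pi^l_{\mathcal I'}(\widehat XL)$.

The increment $\Delta=L(p+q)-L$ is supported on $\mathcal I\cup\widehat{\mathcal J}$, so $\widehat U\bullet\Delta=2\pi^l_{\mathcal I}(\widehat XL)\bullet M$. Hence (7) holds with $\widehat X$ in place of $X$, and the derivatives are read off as before. ∎

This contains [1, Theorems 5.7 and 5.8].

## 6 Final Remarks

The hypothesis $\mathcal D\subseteq\mathcal I$ enters in two places. It makes the pivot $a$ a known quantity in Lemma 3.1(a), and it permits the perturbations $Z\pm\varepsilon I$ in Theorem 3.3. The proof of Lemma 3.1(a) needs only $a\ne0$, so it also covers factors whose diagonal entries are nonzero and of either sign, as allowed in [1, Lemma 3.1].

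We have not revisited the operation counts of [1, Section 5]. The back substitution given there for solving (2) is still a natural way to compute $X$, although the proofs no longer depend on it.
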